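# Shrinking the Uncertainty Region for Binary Mixed-Integer Programs under Uniform Cost Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal solution of a binary mixed-integer program stays optimal on a polyhedral set of cost vectors, its stability region. Inner and outer approximations of this set certify optimality and non-optimality, and leave an *uncertainty region* between them. We determine how small the probability of that region can be made, in the worst case over instances, when the $n$ costs are uniformly distributed on a box and offline computation is unrestricted. With a budget of $2^n\exp(-\kappa n^{3/4})$, for fixed $\kappa>0$, the answer tends to $\operatorname{erf}(\sqrt{54/5}\,\kappa^2/\pi^2)$. The limit is the same whether the budget counts solves with arbitrary side constraints, stored bits, or inequalities in the outer approximation. For inequalities in the inner approximation we prove the lower bound only. In particular, $2^{n-\Theta(n^{3/4})}$ solves are necessary and sufficient in the worst case, whether the goal is to decide 1% of the perturbations or 99%.

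*Key words:* Stability analysis, binary integer programming, lower bounds, mutual information.

## 1 Introduction

Suppose that a problem with $n$ binary variables has been solved for estimated costs, and that the true costs will arrive too late for another solve. Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh [10] prepare for this by computing two polyhedra, one inside the stability region of the solution and one containing it. Each has $O(n)$ inequalities, and together they take at most $n$ solves. The optimality question is then settled unless the true cost falls between the two. In the experiments of [10], where costs receive independent uniform perturbations, this is rare for small perturbations of most test problems. We ask what it would take to guarantee such behavior.

Our main result answers this question up to the constant in the second-order term of the exponent. An exact description of the stability region takes at most $2^n$ solves. Under uniform perturbations, tolerating an undecided fraction $\varepsilon\in(0,1)$ saves a factor $\exp((\kappa+o(1))n^{3/4})$ in the worst case, for an explicit $\kappa=\kappa(\varepsilon)$, and no more. Hence no method with polynomially many solves can guarantee to decide even 1% of the perturbations.

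For outer polyhedra, the extremal instance is an explicit fixed-charge problem with a totally unimodular matrix. For solves, storage and inner polyhedra, it is a random variant of exponential size. The matching algorithm works for every instance and every box, but restricts the binary variables to arbitrary subsets and uses exponential offline computation. With ordinary solves we obtain the same exponent $3/4$ and at most twice the limiting uncertainty.

The complexity of exact postoptimality analysis is studied in [14], and cost ranges for mixed-integer programs are computed in [1]. Optimality gaps and stability radii under random costs are bounded in [3,8]. The closest result we know of concerns the discrete cube: Blais, Håstad, Servedio and Tan [4] approximate any monotone Boolean function from one side, to fixed accuracy, by a DNF with $2^{n-\Omega(\sqrt n)}$ terms. Much smaller approximations exist if wrong answers are allowed. Membership in a stability region is monotone, so it can be predicted to fixed accuracy from $2^{O(\sqrt n\log n)}$ sampled solves [9, Theorem 1.7]. Likewise, $2^{O(n^{3/4})}$ halfspaces approximate the $\ell_1$ ball of Gaussian measure $1/2$ to fixed accuracy [7]. We know of no earlier worst-case bounds on the probability of the uncertainty region.

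Section 2 gives the model and the main theorem. Section 3 proves the lower bounds. Section 4 proves a covering theorem for inequalities with 0-1 coefficients, which Section 5 turns into an algorithm. Section 6 lists what remains open.

## 2 The Uncertainty Region

Following [10], let $P(c)$ be the problem

$$\max\{cx+h(y):(x,y)\in X,\ x\in\{0,1\}^n\}.$$

We assume that the maximum over $y$ is attained for each feasible $x$. A solution $(x^*,y^*)$ of value $z^*$ is optimal for $P(c^*)$, and variables are complemented so that $x^*=0$. Define the *gap*

$$g(x)=z^*-\max\{c^*x+h(y):(x,y)\in X\}\in[0,\infty].$$

The *stability region*, the set of $c$ for which $(x^*,y^*)$ is optimal, is

$$C=\{c\in\mathbb R^n:(c-c^*)x\le g(x),\ \forall\,x\in\{0,1\}^n\}.$$

The true cost has the uniform distribution $\mu$ on a box $B=\prod_i[c_i^*,c_i^*+r_i]$, with all $r_i>0$. This also covers two-sided perturbations, since $(x^*,y^*)$ is optimal at the lower corner of any box containing $c^*$. The box is part of the instance.

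**Definition 2.1** *Measurable sets $C^-\subseteq C\subseteq C^+$ are* inner *and* outer neighborhoods. *Their* uncertainty *is $\mu(C^+\setminus C^-)$.*

**Definition 2.2** *A* solve *takes $c\in\mathbb R^n$ and $Q\subseteq\{0,1\}^n$. It returns an optimal solution and the optimal value of $P(c)$ with the added constraint $x\in Q$, or reports infeasibility. A* procedure *is given $B$ and $z^*$, learns about $X$ and $h$ only through adaptively chosen solves, and outputs inner and outer neighborhoods.*

**Definition 2.3** *An $m$-bit* storage scheme *assigns a pair of sets to each box and each string of at most $m$ bits. Its uncertainty on an instance is the least uncertainty among those of its pairs that are inner and outer neighborhoods, and is $1$ if there are none.*

Algorithm 1 of [10] is a procedure with at most $n$ solves. A storage scheme can use any finite representation, such as rational extended formulations, search trees or circuits.

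Write $t^+=\max\{t,0\}$. If $t$ is uniform on $[-1,1]$, then $t^+$ has mean $1/4$ and variance $s^2=5/48$. With $\Phi$ the standard normal distribution function, let

$$\varepsilon(\kappa)=2\Phi\left(\frac{3\kappa^2}{2\pi^2s}\right)-1=\operatorname{erf}\left(\sqrt{\frac{54}{5}}\,\frac{\kappa^2}{\pi^2}\right).$$

This function increases continuously from $0$ to $1$.

**Theorem 2.1** *Fix $\kappa>0$ and let $m=\lfloor2^ne^{-\kappa n^{3/4}}\rfloor$. Take worst cases over all instances with $n$ variables $x_i$. As $n\to\infty$, each of the following tends to $\varepsilon(\kappa)$:*

*i) the best worst-case uncertainty of a deterministic procedure with at most $m$ solves;*

*ii) the best worst-case uncertainty of an $m$-bit storage scheme;*

*iii) the worst-case value of $\inf\mu(C^+\setminus C)$, over outer neighborhoods defined by at most $m$ linear inequalities.*

*Moreover, there are instances on which every inner neighborhood defined by at most $m$ linear inequalities has $\mu(C\setminus C^-)\ge\varepsilon(\kappa)-o(1)$.*

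**Example 1** *For $t>0$, consider the fixed-charge problem*

$$\begin{aligned}\max\ &cx-ty\\ \text{s.t. }&x_i\le y,\quad i=1,\dots,n,\\ &x\in\{0,1\}^n,\ y\in\{0,1\},\end{aligned}\tag{1}$$

*with $c^*=(-1,\dots,-1)$ and $B=[-1,1]^n$. The matrix is totally unimodular, and the zero solution is optimal for $c^*$. Its stability region is $\{c:G(c)\le t\}$, where $G(c)=\max_xcx=\sum_ic_i^+$.*

The choice of cube is only a normalization. To obtain the $p\%$ perturbations used in [10], put $q=p/200$, add a variable $y_0=\sum_ix_i$, and replace $h$ by $qh-(1+q)y_0$. The costs $1+q(1+c_i)$ are uniform on $[1,1+p/100]$, and the new objective is $q$ times the old one. Our lower bounds therefore hold for every $p>0$.

## 3 Bounding the Uncertainty from Below

In this section $B=[-1,1]^n$, $0<\Delta<n/2$ and $t_\pm=n/4\pm\Delta/2$. We first show that one inequality removes very little of the layer $t_-<G\le t_+$.

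**Lemma 3.1** *For each $a>0$ there is a set $W\subseteq\{c\in B:t_-<G(c)\le t_+\}$ such that*

$$\mu(W)\ge\mu(t_-<G\le t_+)-e^{-2a^2/n}$$

*and, for every $x\in\{0,1\}^n$,*

$$\mu(W\cap\{cx>t_-\})\le2^{-n}\exp\left(\pi\sqrt{n\Delta/3}+a\right).$$

*Proof.* Let $\lambda=\pi\sqrt{n/(12\Delta)}$ and $\psi(c)=\sum_i\ln(1+e^{-\lambda|c_i|})$. Then

$$\mathbb E\psi\le\frac n\lambda\int_0^\infty\ln(1+e^{-t})\,dt=\frac{n\pi^2}{12\lambda}=\lambda\Delta.$$

Let $W$ be the part of the layer on which $\psi\le\lambda\Delta+a$. Hoeffding's inequality gives the first claim.

Now condition on $|c_1|,\dots,|c_n|$, which determine $\psi(c)$. We have $G(c)-cx=\sum_i|c_i|\zeta_i$, where $\zeta_i$ indicates that $x_i\ne\mathbf 1[c_i>0]$. The $\zeta_i$ are independent fair bits, so Markov's inequality gives

$$\Pr[G(c)-cx<\Delta]\le e^{\lambda\Delta}\prod_i\frac{1+e^{-\lambda|c_i|}}2=2^{-n}e^{\lambda\Delta+\psi(c)}.$$

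Every $c\in W$ with $cx>t_-$ has $G(c)-cx<\Delta$. Since $2\lambda\Delta=\pi\sqrt{n\Delta/3}$, the second claim follows. ■

Given $\kappa$, fix $\kappa_1\in(0,\kappa)$ and take $\Delta=3\kappa_1^2\sqrt n/\pi^2$ and $a=n^{2/3}$. The lemma and the central limit theorem yield

$$\mu(W)\to\varepsilon(\kappa_1),\qquad\mu(W\cap\{cx>t_-\})\le2^{-n}e^{(\kappa_1+o(1))n^{3/4}}.\tag{2}$$

**Theorem 3.2** *Consider problem (1) with $t=t_-$, and let $W$ be as in Lemma 3.1. Every outer neighborhood defined by $m$ linear inequalities satisfies*

$$\mu(C^+\setminus C)\ge\mu(W)-mn2^{-n}\exp\left(\pi\sqrt{n\Delta/3}+a\right).$$

*Proof.* A basic optimal dual solution shows that any inequality valid for $C$ is implied by at most $n$ of the inequalities $cx\le t_-$. Thus the complement of $C^+$ is covered by at most $mn$ halfspaces $\{cx>t_-\}$. Since $W\cap C=\emptyset$, Lemma 3.1 finishes the proof. ■

**Corollary 3.3** *Fix $\eta\in(0,1)$, and let $t=(1/4-\eta^2/200)n$ in (1). Every outer neighborhood defined by at most $2^{(1-\eta)n}$ linear inequalities has $\mu(C^+\setminus C)\ge1-e^{-\Omega(n)}$.*

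*Proof.* Take $\Delta=\eta^2n/100$ and $a=\eta n/4$. Hoeffding's inequality gives $\mu(W)\ge1-e^{-\Omega(n)}$, while $\pi\sqrt{n\Delta/3}+a<0.44\,\eta n$ and $0.44<\ln2$. ■

In particular, the neighborhoods of [10] decide an exponentially small fraction of the costs on this instance.

Of course, $G(c)\le t$ is easy to test directly. To rule out other representations, we let the fixed charge depend on $x$. For $R\subseteq\{0,1\}^n$, define

$$X_R=\{(0,0)\}\cup(\{0,1\}^n\times\{1\})\cup(R\times\{2\}),$$

with $h(0)=0$, $h(1)=-t_+$ and $h(2)=-t_-$. The zero solution is again optimal for $c^*$, and its stability region is

$$C_R=\{c:G(c)\le t_+,\ cx\le t_-,\ \forall\,x\in R\}.$$

The next proof adapts the counting argument for approximate membership testers [5].

**Theorem 3.4** *Let $m=\lfloor2^ne^{-\kappa n^{3/4}}\rfloor$, with $\kappa_1$ and $\Delta$ as in (2). Let $\mathcal A$ be a family of at most $e^{n^3m}$ measurable subsets of $B$. There is a set $R$ such that every $A\in\mathcal A$ contained in $C_R$ satisfies*

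$$\mu(C_R\setminus A)\ge\varepsilon(\kappa_1)-o(1).$$

*Proof.* Fix $\kappa_2\in(\kappa_1,\kappa)$. Let $R$ consist of $k=\lceil2^ne^{-\kappa_2n^{3/4}}\rceil$ independent uniform draws from $\{0,1\}^n$. By (2) and the union bound, $\mu(W\setminus C_R)=o(1)$ for every outcome.

Suppose $A\in\mathcal A$ has $\mu(A\cap W)\ge1/n$. Let $x(c)$ be the incidence vector of the positive entries of $c$. As $c$ ranges over $A\cap W$, the vector $x(c)$ takes at least $2^n/n$ values. If one of these is in $R$, then $A\not\subseteq C_R$, because $c\,x(c)=G(c)>t_-$. Hence $\Pr[A\subseteq C_R]\le e^{-k/n}$.

Since $n^3m=o(k/n)$, with probability $1-o(1)$ every $A\in\mathcal A$ contained in $C_R$ has $\mu(A\cap W)<1/n$. For such $A$,

$$\mu(C_R\setminus A)\ge\mu(W)-\mu(W\setminus C_R)-1/n.\qquad\blacksquare$$

*Proof of the lower bounds in Theorem 2.1.* It suffices to prove each bound with an arbitrary $\kappa_1<\kappa$. Part (iii) follows from Theorem 3.2 and (2).

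On the instances $X_R$, a solve has at most $3\cdot2^n+1$ possible answers, so a procedure has at most $(3\cdot2^n+1)^m$ outputs. A storage scheme has fewer than $2^{m+1}$ pairs for $B$. In either case, apply Theorem 3.4 to the inner sets, intersected with $B$. This gives (i) and (ii).

For inner polyhedra we round the coefficients. Within $B$, each inequality can be written as $\alpha c\le\alpha_0$ with $\|\alpha\|_\infty=1$ and $|\alpha_0|\le n+1$. Round the entries of $\alpha$ and the number $\alpha_0-n4^{-n}$ down to multiples of $4^{-n}$. On $B$, the resulting inequality implies the original one. The points lost satisfy $\alpha_0-(2n+1)4^{-n}\le\alpha c\le\alpha_0$, and so have probability $O(n4^{-n})$. The total loss over $m\le2^n$ inequalities is $o(1)$. There are $e^{O(n^2m)}$ rounded polyhedra, so Theorem 3.4 applies. ■

The random set $R$ works with probability $1-o(1)$ for each family $\mathcal A$. Averaging over the random choices of a procedure therefore extends the lower bound in (i) to randomized procedures.

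## 4 Covering with 0-1 Inequalities

Suppose that each of $2^n$ inequalities removes probability at most $2^{-n}e^{\kappa n^{3/4}}$ from a set. The union bound says nothing about what they remove together. We will obtain a useful bound when the coefficients are 0-1 and the set is *down-closed*, meaning that it contains $c'$ whenever it contains some $c\ge c'$.

The idea is to optimize for one cost vector and evaluate the solution at a slightly noisy copy. The solution is still good for the copy, but carries noticeably fewer than $n$ bits of information about it.

We use standard properties of entropy $H$ and mutual information $I$ [6], with natural logarithms. For $q\in[0,1]$, $H(q)$ is the entropy of a bit with mean $q$. For small $\tau>0$, let $\nu_\tau$ be the distribution on $[-1,1]$ with density

$$\tfrac12\left(1+\tau\left(t^+-\tfrac14\right)\right).$$

We also use Strassen's theorem ([13]; see [12, Theorem 4.A.5]): if integrable random variables $w,u$ satisfy $\mathbb E(w-\theta)^+\le\mathbb E(u-\theta)^+$ for all real $\theta$, they can be coupled so that $\mathbb E[u\mid w]\ge w$.

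**Lemma 4.1** *Fix $\kappa>0$. For large $n$ there are a number $\tau=\Theta(n^{-1/2})$ and a pair $(u,v)$, with $u\sim\nu_\tau$ and $v$ uniform on $[-1,1]$, such that:*

*i) $\mathbb E[u\mid v]\ge v$ and $\mathbb E(u-v)^2=O(\tau)$;*

*ii) $I(u;\mathbf 1[v>\theta])\le\ln2-(\kappa-o(1))n^{-1/4}$, uniformly in $\theta$;*

*iii) the total variation distance between $\nu_\tau^n$ and the uniform distribution on $[-1,1]^n$ tends to $\varepsilon(\kappa)$.*

*Proof.* Set

$$\sigma=\frac{6\kappa}{\pi^2}n^{-1/4},\qquad\delta=\frac1{\ln n},\qquad\tau=\frac{\pi^2\sigma^2}{12(s^2-2\delta)}.$$

Take $n$ large enough that $2\delta<s^2$, $\tau<1$ and $4\sigma\ln n\le\delta$. Let $\xi$ be a logistic variable, with distribution function $f(t)=1/(1+e^{-t})$, clipped to $[-\ln n,\ln n]$ and independent of $v$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\pi^2/3$. Define

$$w=v+\sigma\xi\,\mathbf 1[|v|\le\delta].$$

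For every $\theta$,

$$\mathbb E(w-\theta)^+-\mathbb E(v-\theta)^+=\frac12\int_{-\delta}^{\delta}\left[\mathbb E(t+\sigma\xi-\theta)^+-(t-\theta)^+\right]dt.\tag{3}$$

The integrand is nonnegative, and its integral over all of $\mathbb R$ is $\sigma^2\mathbb E\xi^2/2$. So (3) is at most $\pi^2\sigma^2/12$, and it vanishes if $|\theta|>2\delta$. On the other hand, for $u\sim\nu_\tau$,

$$\mathbb E(u-\theta)^+-\mathbb E(v-\theta)^+=\tau\operatorname{Cov}(v^+,(v-\theta)^+).\tag{4}$$

This covariance is nonnegative because both functions are nondecreasing. It is also at least $s^2-|\theta|$. Thus (4) is at least (3) for every $\theta$. By Strassen's theorem, we may draw $u$ from $w$ alone so that $\mathbb E[u\mid w]\ge w$.

It follows that $\mathbb E[u\mid v]\ge\mathbb E[w\mid v]=v$. Using this and $|v|\le1$,

$$\mathbb E(u-v)^2=\mathbb Eu^2-\mathbb Ev^2-2\mathbb E[v(u-v)]\le\mathbb Eu^2-\mathbb Ev^2+2\mathbb E(u-v)=O(\tau).$$

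This proves (i).

For (ii), the data processing inequality lets us replace $u$ by $w$. If $|\theta|\ge\delta/2$, the bit $\mathbf 1[v>\theta]$ has entropy at most $\ln2-\delta^2/8$, which suffices. Suppose $|\theta|<\delta/2$. On the range $|w-\theta|<\sigma\ln n$, the variable $w$ has density $1/2$, and $\xi$ keeps its original distribution given $w$. There we have $\Pr[v>\theta\mid w]=f((w-\theta)/\sigma)$, so

$$H(\mathbf 1[v>\theta]\mid w)\ge\frac\sigma2\int_{-\ln n}^{\ln n}H(f(t))\,dt=(\kappa-o(1))n^{-1/4}.$$

The last step uses

$$\int_{\mathbb R}H(f(t))\,dt=2\int_0^\infty\left(\ln(1+e^{-t})+\frac t{1+e^t}\right)dt=\frac{\pi^2}3.$$

For (iii), let $v_1,\dots,v_n$ be independent and uniform. The log-likelihood ratio is $\Lambda=\sum_i\ln(1+\tau(v_i^+-1/4))$. By Taylor expansion and the central limit theorem, $\Lambda$ converges in distribution to $N(-d^2/2,d^2)$, where $d=\lim\tau s\sqrt n=3\kappa^2/(\pi^2s)$. The distance equals $\mathbb E(1-e^\Lambda)^+$, which tends to $2\Phi(d/2)-1=\varepsilon(\kappa)$. ■

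The next lemma is an entropy form of the standard bound on the total influence of a monotone function.

**Lemma 4.2** *Let $t_1,\dots,t_n$ be independent, with positive densities on $[-1,1]$. Let $Z$ indicate that $t$ lies in a given measurable down-closed set. Then*

$$\sum_iH(Z\mid(t_j)_{j\ne i})=O(\sqrt n\ln n).$$

*Proof.* After an increasing change of each coordinate, $t$ is uniform on $[0,1]^n$. Given the other coordinates, $Z=\mathbf 1[t_i\le\theta_i]$ almost surely, for some $\theta_i\in[0,1]$. By Cauchy–Schwarz,

$$\sum_i\mathbb E[\theta_i(1-\theta_i)]=-2\operatorname{Cov}\Big(Z,\sum_it_i\Big)\le\sqrt{n/12}.$$

Hence the average over $i$ of $\mathbb E\min\{\theta_i,1-\theta_i\}$ is at most $1/\sqrt{3n}$. For $n\ge2$, concavity gives $\sum_i\mathbb EH(\theta_i)\le nH(1/\sqrt{3n})$. ■

The widths $r_i$ may differ greatly, so we treat the widest coordinates separately. Let $T$ index the $\ell=\lceil n^{0.9}\rceil$ largest widths. Call $x\in\{0,1\}^n$ *large* if

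$$\sum_{i\in T}x_i\ge\ell/3,\tag{5}$$

and *small* otherwise. By Hoeffding's inequality, at most $2^ne^{-\ell/18}$ vectors are small.

**Theorem 4.3** *Fix $\kappa>0$ and let $\gamma=2^{-n}e^{\kappa n^{3/4}}$. Let $D$ be measurable and down-closed, let $L$ be a nonempty set of large vectors, and let $b:L\to\mathbb R$. Define*

$$K=\{c:cx\le b(x),\ \forall\,x\in L\},\qquad V_x=\{c\in D:cx>b(x)\}.$$

*Let $S(c)$ maximize $cx-b(x)$ over $L$, with ties broken in a fixed order. Suppose that*

$$\mathbb E_{c\sim\mu}\,\mu(V_{S(c)})\le\gamma,$$

*as is the case when $\mu(V_x)\le\gamma$ for all $x\in L$. Then*

$$\mu(D)-\mu(K)\le\varepsilon(\kappa)+o(1),$$

*where the error term depends only on $n$ and $\kappa$.*

*Proof.* Identify $B$ with $[-1,1]^n$ by $c_i=c_i^*+r_i(1+t_i)/2$. Fix $\kappa'>\kappa$ and apply Lemma 4.1 with $\kappa'$. Draw independent pairs $(u_i,v_i)$, each with $u_i\sim\nu_\tau$ and $v_i$ uniform. For $i\notin T$ use the coupling of the lemma. For $i\in T$ let $u_i$ and $v_i$ be equal quantiles of their distributions. Write $S=S(v)$, and let $F$ be the event

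$$\sum_ir_iS_i(u_i-v_i)<0.$$

**Claim 1** $\Pr[F]=O(n^{-0.3})$.

*Proof of claim.* Scale the widths so that $r_i\ge1$ on $T$ and $r_i\le1$ elsewhere. The distribution function of $\nu_\tau$ is at most $(1+t)/2-\tau(1-|t|)/8$, and its density is at most $1$. Therefore $u_i-v_i\ge\tau(1-|v_i|)/8\ge0$ for $i\in T$.

With probability $1-e^{-\Omega(\ell)}$, at most $\ell/6$ indices in $T$ have $|v_i|>0.9$. Since $S$ is large, the terms in $T$ then sum to at least $\ell\tau/480$.

Given $v$, the other terms are independent and have nonnegative means. By Lemma 4.1(i), the expected conditional variance of their sum is $O(n\tau)$. Chebyshev's inequality bounds the probability that this sum is below $-\ell\tau/480$ by $O(n\tau/(\ell\tau)^2)=O(n^{-0.3})$. ■

Let $Z$ indicate the event that $u\in D$, $v\notin K$ and $F$ does not occur, and let $p=\Pr[Z=1]$. Let $Y=S$ if $Z=1$, and let $Y$ be a dummy symbol otherwise. We show that $p=o(1)$ by bounding $I(u;Y)$ from both sides. We may assume $p>0$.

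**Claim 2** $I(u;Y)\ge p\,(n\ln2-\kappa n^{3/4}-n\tau)-1$.

*Proof of claim.* If $Y=x$, then $v$ violates the inequality of $x$. Since $F$ does not occur, so does $u$, and thus $u\in V_x$. A distribution supported on $V_x$ has relative entropy at least $\ln(1/\nu_\tau^n(V_x))$ with respect to $\nu_\tau^n$. By Jensen's inequality,

$$I(u;Y)\ge\sum_x\Pr[Y=x]\ln\frac1{\nu_\tau^n(V_x)}\ge p\ln\frac p{\sum_x\Pr[Y=x]\,\nu_\tau^n(V_x)}.$$

We have $\Pr[Y=x]\le\Pr[S=x]$ and $\nu_\tau^n\le e^{n\tau}\mu$. So the denominator is at most $e^{n\tau}\gamma$. Finally, $p\ln p\ge-1$. ■

**Claim 3** $I(u;Y)\le p\,(n\ln2-(\kappa'-o(1))n^{3/4})+O(n^{0.7}\ln n)$.

*Proof of claim.* Let $\omega_i=(u_j,v_j)_{j\ne i}$. Since $u_i$ is independent of $\omega_i$, the chain rule gives

$$I(u;Y)=\sum_iI(u_i;Y,u_1,\dots,u_{i-1})\le\sum_iI(u_i;Y\mid\omega_i).\tag{6}$$

Fix $i$ and a value of $\omega_i$. Neither the best vector with $x_i=0$ nor the best with $x_i=1$ depends on $v_i$. Hence $S$ is almost surely a function of one bit $\mathbf 1[v_i>\theta]$. This is the threshold property behind the isolation lemma [11]. It gives $I(u_i;S)\le J_i$, where $J_i=\ln2$ for $i\in T$, and $J_i\le\ln2$ is the bound of Lemma 4.1(ii) for $i\notin T$.

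Still with $\omega_i$ fixed, let $q=\Pr[Z=1]$. Since $Y$ is a function of $(S,Z)$, and takes at most two values when $Z=1$,

$$I(u_i;Y)\le H(q)+\min\{J_i,\ q\ln2\}\le qJ_i+2H(q).$$

For the last inequality, use $(1-q)J_i\le H(q)$ when $q\ge1/2$, and $q\ln2\le H(q)$ when $q\le1/2$. Averaging over $\omega_i$ and substituting in (6),

$$I(u;Y)\le p\sum_iJ_i+2\sum_iH(Z\mid\omega_i).$$

As $\ell=o(n)$, the first sum is $n\ln2-(\kappa'-o(1))n^{3/4}$. The bit $Z$ is a function of the indicators of $u\in D$, $v\in K$ and $F$. Both $D$ and $K$ are down-closed, so Lemma 4.2 and Claim 1 bound the second sum by

$$O(\sqrt n\ln n)+nH(\Pr[F])=O(n^{0.7}\ln n).\qquad\blacksquare$$

Since $n\tau=O(\sqrt n)$, Claims 2 and 3 imply

$$p\,(\kappa'-\kappa-o(1))\,n^{3/4}=O(n^{0.7}\ln n),$$

and so $p=o(1)$. Consequently,

$$\nu_\tau^n(D)-\mu(K)\le\Pr[u\in D,\ v\notin K]\le p+\Pr[F]=o(1).$$

Lemma 4.1(iii) now gives $\mu(D)-\mu(K)\le\varepsilon(\kappa')+o(1)$. None of the error terms depends on $B$, $D$, $L$ or $b$. Letting $\kappa'$ decrease to $\kappa$ finishes the proof. ■

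## 5 The Algorithm

Algorithm 1 maintains an outer neighborhood $D$. For each large $x$, it proposes a right-hand side that would cut roughly probability $\gamma$ from $D$. If some proposed inequality is valid for $C$ with room to spare, the algorithm adds it. Otherwise every proposed inequality is at least as tight as the true one, and together they define an inner neighborhood. The proposals form a version of the floating body [2], restricted to 0-1 directions. The idea of using the known 0-1 directions to build an inner neighborhood comes from [10, Theorem 3.3].

To limit solves and storage, we discretize the right-hand sides. For $x\ne0$, let $\rho(x)=n^{-2}\max_ir_ix_i$. The *levels* of $x$ are the numbers $j\rho(x)$ for $j=0,\dots,n^3$. The top level is at least $rx$, so an inequality at that level holds throughout $B$. Over all $x$ there are at most $n(n^3+1)$ distinct levels.

> **Algorithm 1** Greedy Neighborhoods
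>
> **Require:** An instance with box $B$, and a parameter $\gamma>0$.
>
> 1. For each small $x\ne0$, find $g(x)$ by a solve with $x$ fixed. Let $\beta(x)$ be the largest level of $x$ not exceeding $g(x)$.
> 2. Let $D_0$ be defined by $(c-c^*)x\le\beta(x)+\rho(x)$ for those small $x\ne0$ whose $\beta(x)$ is not the top level. Set $D\leftarrow\mathbb R^n$.
> 3. For each large $x$, let $\beta(x)$ be its largest level $\beta$ with $\mu(D\cap\{(c-c^*)x>\beta\})>\gamma$, or $0$ if there is none.
> 4. For each value $\beta$ found in Step 3, solve $P(c^*)$ over the large $x$ with $\beta(x)=\beta$.
> 5. If a returned solution has $g(x)<\beta(x)$, add $(c-c^*)x\le\beta(x)$ to $D$ for one such $x$ and go to Step 3.
> 6. Return $C^+=D\cap D_0$ and $C^-=\{c:(c-c^*)x\le\beta(x),\ \forall\,x\ne0\}$.

**Theorem 5.1** *Fix $\kappa>0$ and let $\gamma=2^{-n}e^{\kappa n^{3/4}}$. Algorithm 1 returns inner and outer neighborhoods with uncertainty at most $\varepsilon(\kappa)+o(1)$. The number of solves, the number of inequalities in $C^+$, and the number of bits needed to specify both neighborhoods given $B$ are all $O(n^4/\gamma)$.*

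*Proof.* Every inequality of $D$ or $D_0$ has right-hand side greater than $g(x)$, so $C\subseteq C^+$. Step 4 minimizes $g$ over each set on which $\beta$ is constant. At termination, therefore, $\beta(x)\le g(x)$ for all $x\ne0$, and $C^-\subseteq C$.

Each inequality added in Step 5 lowers $\mu(D)$ by more than $\gamma$, so at most $1/\gamma$ are added. Each pass uses $O(n^4)$ solves, and there are $o(1/\gamma)$ small vectors. An inequality is specified by $x$ and the index of its level, which take $O(n)$ bits. The list defining $D$ determines $\beta(x)$ for every large $x$. This proves the resource bounds.

To bound the uncertainty, take the final $D$ and $\beta$, and let

$$K=\{c:(c-c^*)x\le\beta(x)+\rho(x),\ \forall\text{ large }x\}.$$

By the choice of $\beta(x)$, each of these inequalities cuts probability at most $\gamma$ from $D$.

We also have $K\subseteq D$. Indeed, if Step 5 added $(c-c^*)x\le\beta'$, then $\beta'$ is a positive level, and no level from $\beta'$ upward cuts anything from $D$. So the final $\beta(x)$ satisfies $\beta(x)+\rho(x)\le\beta'$. Theorem 4.3 thus gives

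$$\mu(C^+)-\mu(K\cap D_0)\le\mu(D\setminus K)\le\varepsilon(\kappa)+o(1).$$

Finally, $rx/n^2\ge\rho(x)$ for every $x\ne0$. Hence $c-r/n^2\in C^-$ whenever $c\in K\cap D_0\cap B$. This translation moves at most a $1/n$ fraction of $B$ out of $B$, so $\mu(C^-)\ge\mu(K\cap D_0)-1/n$. ■

*Proof of the upper bounds in Theorem 2.1.* Apply Theorem 5.1 with any $\kappa'>\kappa$. For large $n$ all three resources are at most $m$. Let $\kappa'$ decrease to $\kappa$. ■

The side constraints in Step 4 need not have short descriptions. At the price of a factor of two in the uncertainty, we can replace them by one cardinality cut.

**Proposition 5.2** *Fix $\kappa>0$. For large $n$, there is a randomized procedure with at most $2^ne^{-\kappa n^{3/4}}$ solves, each of which either fixes $x$ or adds only the cut (5) to some $P(c)$. Its neighborhoods are always valid, and with probability $1-o(1)$ their uncertainty is at most $2\varepsilon(\kappa)+o(1)$.*

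*Proof.* Find the exact inequalities of all small vectors, and include them in both neighborhoods. It remains to approximate the region $K$ defined by the exact inequalities of the feasible large vectors. If there are none, one solve reveals this and we are done.

Let $\kappa'>\kappa$, $\gamma=2^{-n}e^{\kappa'n^{3/4}}$ and $M=\lceil n/\gamma\rceil$. Draw $c^1,\dots,c^M$ independently from $\mu$, and solve each $P(c^j)$ with the cut (5). Write $\varepsilon'=\varepsilon(\kappa')+o(1)$ for the bound in Theorem 4.3.

Let $D_j\supseteq K$ be defined by the exact inequalities of the first $j$ solutions. While $\mu(D_j)-\mu(K)>\varepsilon'$, Theorem 4.3 shows that the next solution lowers $\mu(D_j)$ by more than $\gamma$ in expectation. The total decrease is at most $1$, so $\Pr[\mu(D_M\setminus K)>\varepsilon']\le1/(M\gamma)\le1/n$.

The solves also reveal which $c^j$ lie in $K$. Define

$$K'=\Big\{c:cx\le\max_{j:\,c^j\in K}c^jx,\ \forall\text{ large }x\Big\}\subseteq K,$$

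where an empty maximum is $-\infty$. If $\mu(K)\le\gamma$, then $\mu(K\setminus K')=o(1)$. Otherwise, choose $b(x)$ for each large $x$ so that $\mu(K\cap\{cx>b(x)\})=\gamma$. With probability at least $1-2^ne^{-n}$, each of these sets contains a sample. Then $K'$ contains the region with right-hand sides $b(x)$, and Theorem 4.3, with $K$ in the role of $D$, gives $\mu(K\setminus K')\le\varepsilon'$.

Use $K'$ and $D_M$, and let $\kappa'$ decrease to $\kappa$. ■

## 6 Conclusions and Further Research

Under uniform cost perturbations, certifying the answer for any fixed fraction of the costs is, in the worst case, almost as expensive as describing the whole stability region. Theorem 2.1 identifies the exact limiting tradeoff, and for outer polyhedra the fixed-charge problem (1) attains it. Any explanation of the good empirical results in [10] must therefore use properties of the instances.

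Two questions remain open. First, the inner neighborhood of Algorithm 1 is determined by the stored list, but can have $2^n-1$ inequalities. We do not know whether our lower bound on the number of inner inequalities is tight. Second, we do not know whether the factor of two in Proposition 5.2 is necessary for solves with simple side constraints.

## References

[1] K. A. Andersen, T. K. Boomsma, L. R. Nielsen, MILP sensitivity analysis for the objective function coefficients, INFORMS Journal on Optimization 5 (2023) 92–109.

[2] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[3] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM Journal on Computing 35 (2006) 855–881.

[4] E. Blais, J. Håstad, R. A. Servedio, L.-Y. Tan, On DNF approximators for monotone Boolean functions, in: Proceedings of ICALP, 2014, pp. 235–246.

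[5] L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman, Exact and approximate membership testers, in: Proceedings of STOC, 1978, pp. 59–65.

[6] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[7] A. De, S. Nadimpalli, R. A. Servedio, Gaussian approximation of convex sets by intersections of halfspaces, arXiv:2311.08575 (2023).

[8] M. P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584 (2026).

[9] N. Harms, Y. Yoshida, Downsampling for testing and learning in product distributions, arXiv:2007.07449.

[10] F. Kılınç-Karzan, A. Toriello, S. Ahmed, G. Nemhauser, M. Savelsbergh, Approximating the stability region for binary mixed-integer programs, Operations Research Letters 37 (2009) 250–254. Numbering and experiments refer to the preprint of 13 November 2007.

[11] K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

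[12] M. Shaked, J. G. Shanthikumar, Stochastic Orders, Springer, 2007.

[13] V. Strassen, The existence of probability measures with given marginals, Annals of Mathematical Statistics 36 (1965) 423–439.

[14] S. van Hoesel, A. Wagelmans, On the complexity of postoptimality analysis of 0/1 programs, Discrete Applied Mathematics 91 (1999) 251–263.
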